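\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\let\proof\relax\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm,mathtools,cite}
\allowdisplaybreaks
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\def\E{\mathbb{E}}
\def\Pr{\mathbb{P}}
\def\ii{\mathrm{i}}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{\LARGE \bf A Dichotomy for Incremental Aggregated Gradient Methods\\ with Randomly Reporting Workers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the streaming incremental aggregated gradient (sIAG) method when each worker reports according to its own renewal process, with gaps of order $T$ iterations. For condition number $\kappa$, the complexity of gradient aggregation is known to scale as $\kappa T$ under arbitrary bounded delays and as $\kappa+T$ under uniform memoryless sampling. We show that, for workers of unequal speeds, the two regimes are separated by the \emph{monotonicity of the gap density}. If the density decreases at a positive logarithmic rate, sIAG with $n\gg T$ workers needs $\widetilde{\cal O}(\kappa+T+T\sigma^2/(n\mu^2\varepsilon))$ iterations. For \emph{every} density of finite variance that is not non-increasing, two worker speeds suffice to trap the method near a cycle at step sizes above order $1/(LT)$. It then needs $\Omega(\kappa T)$ iterations on ill-conditioned problems, even with exact gradients and arbitrarily many workers. Hence the closure of the class of fast densities is exactly the class of non-increasing densities. We also show that imposing a hard deadline on identical memoryless workers moves them to the slow regime.
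\end{abstract}

\section{INTRODUCTION}
A parameter server that cannot wait for all of its workers may keep the latest gradient from each of them and move along the average. This is the incremental aggregated gradient (IAG) method \cite{blatt}. It needs no worker-specific weights and no similarity between local data, which has made it a common building block in asynchronous and federated learning \cite{mifa,fedstale,dude}.

We consider $n$ workers who jointly solve
\begin{equation}\label{eq:opt}
\min_{w\in\mathbb{R}^d}F(w)\coloneqq\frac1n\sum_{i=1}^nF_i(w),\quad F_i(w)\coloneqq\E f_i(w;\xi_i),
\end{equation}
where only worker $i$ can sample $\xi_i$. Each $F_i$ is convex and $L$-smooth, $F$ is $\mu$-strongly convex, and $\kappa\coloneqq L/\mu$.

Wang, Jin, Wai and Gu \cite{source} analyzed the streaming version of IAG, called sIAG. With delays at most $T$, they obtained a mean squared error of order $T/(nt)$ after $t$ iterations. Their step sizes are ${\cal O}(1/(\kappa^3LT))$, and their leading term carries an extra factor $\kappa^2$. Even with exact gradients, the best guarantees under bounded delays use steps of order $1/(LT)$ and need order $\kappa T$ iterations \cite{fj,zhu}. Such a guarantee is no better than that of a server which waits $T$ iterations for everyone and then takes one gradient step.

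The same recursion can be much faster. If one uniformly random worker reports in each iteration, it becomes the stochastic average gradient (SAG) method. The typical delay is then $T=n$, yet order $\kappa+T$ iterations suffice \cite{sag}. Actual workers are neither adversarial nor memoryless, so we ask:

\emph{For which distributions of the time between reports does the delay add to the condition number, and for which does it multiply it?}

\vspace{.1cm}\noindent\textbf{Our Contributions.}
We answer this question, up to a boundary case, for independent renewal workers of unequal speeds.
\begin{itemize}
\item If the gap probabilities decrease by a factor $1-\Omega(1/T)$ per step, sIAG with many workers admits steps of order $\min\{1/L,1/(\mu T)\}$ (Theorem~\ref{thm:up}). Each worker may have a different gap law.
\item For every gap law of finite variance without a non-increasing density, we construct smooth strongly convex losses on which steps above order $1/(LT)$ fail (Theorem~\ref{thm:low}). The construction uses two worker speeds and a dimension that depends only on the law. For many laws, identical workers suffice.
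\item Together, these results identify the non-increasing densities as the closure of the class with additive complexity (Theorem~\ref{thm:dich}).
\end{itemize}

\vspace{.1cm}\noindent\textbf{Related Works.}
Rates for IAG under bounded delays appear in \cite{gop,vanli,fj,zhu}. The analysis in \cite{zhu} also covers random and Markov sampling by bounding the delays, and so retains the product $\kappa T$. Buffers of stochastic gradients are studied in \cite{source,mifa,fedstale,dude,maranjyan}. The closest positive results are the SAG theorem \cite{sag} and the analysis of an asynchronous SAGA variant by Glasgow and Wootters \cite{gw}. Both use memoryless sampling, and \cite{gw} asks for more general stochastic delay models. The sensitivity of SAG to the access order has been observed experimentally \cite{sag,finito}. We know of no earlier characterization in terms of the gap law.

Several of our tools have precedents. Memoryless staleness was interpreted as momentum in \cite{begets}. Our Lyapunov function combines a heavy-ball energy \cite{ghadimi}, a table of Bregman divergences as in \cite{saga}, and a Poisson-equation corrector \cite{bmp}. Levin and Nohel \cite{ln} proved stability of a scalar gradient flow with a convex memory kernel, and found periodic solutions for the linear kernel. These are deterministic analogues of decreasing and uniform gap densities. Related energies occur in viscoelasticity \cite{gh}. The use of roots-of-unity cycles, made robust by locally quadratic losses, comes from the heavy-ball counterexamples of Goujaud, Taylor and Dieuleveut \cite{gtd}. Our main new step is to build such a cycle from an arbitrary failure of monotonicity.

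\section{STREAMING IAG METHOD WITH RENEWAL WORKERS}
Write $\av b_i\coloneqq\frac1n\sum_{i=1}^nb_i$. Let ${\cal A}_t$ be the set of workers that report in iteration $t$. For $t\geq0$, the sIAG method of \cite{source} performs
\begin{equation}\label{eq:siag}
\begin{split}
g_i^t&=\begin{cases}\nabla f_i(w^t;\xi_i^t),&i\in{\cal A}_t,\\ g_i^{t-1},&i\notin{\cal A}_t,\end{cases}\\
w^{t+1}&=w^t-\eta_t\av g_i^t.
\end{split}
\end{equation}
All samples are independent.

\vspace{.1cm}\noindent\textbf{Renewal Workers.}
The report times of worker $i$ form a stationary renewal process on $\mathbb{Z}$. Its gap $\Delta_i\geq1$ has finite mean and probabilities $\varphi_i(a)\coloneqq\Pr(\Delta_i=a)$. These processes, which we call the \emph{schedule}, are independent of each other and of the samples. Let $\tau_i(t)$ be the last report time of worker $i$ that is at most $t$. Stationarity gives
\begin{equation}\label{eq:age}
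\Pr(t-\tau_i(t)=s)=\Pr(\Delta_i>s)/\E\Delta_i,\quad s\geq0.
\end{equation}
The hazard and the mean residual life are
\[
h_i(a)\coloneqq\frac{\varphi_i(a)}{\Pr(\Delta_i\geq a)},\quad m_i(a)\coloneqq\E[\Delta_i-a+1\,|\,\Delta_i\geq a].
\]
Both are set to $1$ if $\Pr(\Delta_i\geq a)=0$. Let $h_i^t,m_i^t$ be their values at $a=t-\tau_i(t-1)$. We use $\E_t$ for expectation given the schedule and samples before time $t$. Under this conditioning, the workers report independently with probabilities $h_i^t$.

\vspace{.1cm}\noindent\textbf{Initialization.}
Whereas \cite{source} starts with a zero buffer, we take $g_i^{-1}=\nabla f_i(y_i^0;\xi_i^{-1})$. The points $y_i^0$ may depend on the schedule before time $0$. The choice $y_i^0=w^0$ is called the \emph{plain start}. We let $D$ be a deterministic bound on the distances from $w^0$ and all $y_i^0$ to the minimizer $w^\star$.

In general, $y_i^t$ denotes the point at which $g_i^{t-1}$ was computed, and $e_i^t\coloneqq g_i^{t-1}-\nabla F_i(y_i^t)$ is the stored noise.

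\section{CONVERGENCE ANALYSIS}
The first two assumptions hold throughout the paper.

\begin{assumption}\label{as:f}
Each $F_i$ is convex with $L$-Lipschitz gradient, and $F$ is $\mu$-strongly convex.
\end{assumption}
\begin{assumption}\label{as:n}
For all $i$ and $w$, $\nabla f_i(w;\xi_i)$ has mean $\nabla F_i(w)$, and $\E\|\nabla f_i(w;\xi_i)-\nabla F_i(w)\|^2\leq\sigma^2$.
\end{assumption}
\noindent These are stronger than the conditions in \cite{source}, which allow nonconvex $F_i$ and growing variance. They place no bound on data heterogeneity.

\subsection{Decreasing Gap Laws}
\begin{assumption}\label{as:m}
There is $\rho\in(0,1]$ such that $\varphi_i(a+1)\leq(1-\rho)\varphi_i(a)$ for all $i$ and $a\geq1$.
\end{assumption}
\noindent This implies $\Pr(\Delta_i\geq a)\leq\varphi_i(a)/\rho$, and hence
\begin{equation}\label{eq:haz}
\begin{gathered}
h_i(a)\geq\rho,\qquad m_i(a)\leq1/\rho,\\
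(1-h_i(a))\,h_i(a+1)\leq(1-\rho)\,h_i(a).
\end{gathered}
\end{equation}
Fix a number $H\geq\rho$. We consider deterministic steps with
\begin{equation}\label{eq:step}
\eta_0\leq\min\Big\{\frac{\rho}{10L(H+\frac1n)},\frac\rho\mu\Big\},\quad 0\leq\frac1{\eta_t}-\frac1{\eta_{t-1}}\leq\frac\mu2.
\end{equation}
Put $v^t\coloneqq\av g_i^{t-1}$, $\eta_{-1}\coloneqq\eta_0$ and $w^{-1}\coloneqq w^0+\eta_0v^0$. Then $w^t=w^{t-1}-\eta_{t-1}v^t$ for all $t\geq0$. Define
\begin{align*}
\Phi(w)&\coloneqq F(w)-F(w^\star),\\
B_i(w,y)&\coloneqq F_i(w)-F_i(y)-\langle\nabla F_i(y),w-y\rangle,\\
Q_t&\coloneqq\av h_i^tB_i(w^t,y_i^t),\quad W_t\coloneqq\E_t\|v^{t+1}-v^t\|^2.
\end{align*}

With steps of order $1/L$, a stored gradient can be far from the current one, so staleness cannot be treated as a small error. We regard $v^t$ as a velocity instead. Each buffer entry is given a potential energy proportional to its probability of being replaced:
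\begin{align*}
U_t\coloneqq{}&\frac{\eta_{t-1}}2\|v^t\|^2+\av\Big(h_i^t-\frac\rho4\Big)B_i(w^{t-1},y_i^t)\\
&+\frac\rho4\Phi(w^{t-1}).
\end{align*}

\begin{lemma}\label{lem:U}
Under Assumptions \ref{as:f}--\ref{as:m} and \eqref{eq:step},
\begin{align*}
\E_tU_{t+1}\leq{}&U_t-\frac\rho4\eta_{t-1}\|v^t\|^2-\frac{3\rho}4Q_t+\frac{\eta_{t-1}}2W_t\\
&-\eta_{t-1}\big\langle v^t,\av(h_i^t-\rho/4)e_i^t\big\rangle.
\end{align*}
\end{lemma}

As stressed in \cite{source}, the stored noise is correlated with the iterate. We compensate for this with its expected total future contribution $\pi^t\coloneqq\av m_i^te_i^t$. Let
\[
Z_t\coloneqq\frac{\|w^{t-1}-w^\star\|^2}{2\eta_{t-1}}-\langle\pi^t,w^{t-1}-w^\star\rangle.
\]

\begin{lemma}\label{lem:Z}
Under Assumptions \ref{as:f}--\ref{as:m} and \eqref{eq:step},
\[
\E_tZ_{t+1}\leq Z_t-\tfrac12\Phi(w^t)+Q_t/\rho+\eta_{t-1}\langle\pi^t,v^t\rangle.
\]
\end{lemma}

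The combination $U_t+(\rho^2/4)Z_t$ contracts, up to noise, while the average hazard is at most $H$. Define
\begin{gather*}
\Omega_t\coloneqq\{\av h_i^s\leq H\text{ for all }0\leq s\leq t\},\\
\bar h\coloneqq\av\E h_i^t=\av(1/\E\Delta_i),\qquad\nu^2\coloneqq\av\E(h_i^t)^2.
\end{gather*}

\begin{theorem}\label{thm:up}
Under Assumptions \ref{as:f}--\ref{as:m} and \eqref{eq:step}, for all $t\geq0$,
\begin{align*}
\E\big[\|w^t-w^\star\|^2\mathbf 1_{\Omega_t}\big]\leq{}&\frac{16D^2}{\rho^2}\prod_{s=0}^t\Big(1+\frac{\mu\eta_s}8\Big)^{-1}\\
&+1044\,\frac{\nu^2}{\rho^3}\,\frac{\eta_t\sigma^2}{\mu n}.
\end{align*}
If $H\geq\av\sup_ah_i(a)$, then $\Pr(\Omega_t)=1$. If $H\geq3\bar h$, then $\Pr(\Omega_t)\geq1-(t+1)e^{-n\bar h}$.
\end{theorem}
\noindent The proofs are in Appendices~\ref{ap:U}--\ref{ap:up}. Note that $n\bar h$ is the expected number of reports per iteration.

Suppose that $\rho$, $H$ and $\nu$ are of order $1/T$. Use the largest $\eta_0$ allowed by \eqref{eq:step} until the first term is below $\varepsilon/2$. After that, increase $1/\eta_t$ by $\mu/2$ per iteration. The bound falls below $\varepsilon$ within
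\begin{equation}\label{eq:compl}
{\cal O}\Big(\Big(\kappa+T+\frac{\kappa T}n\Big)\log\frac{T^2D^2}\varepsilon+\frac{T\sigma^2}{n\mu^2\varepsilon}\Big)
\end{equation}
iterations, for $\varepsilon\leq D^2/2$. Thus the linear speedup in $n$ extends to the product $\kappa T$. The last term is that of SGD with $n/T$ fresh samples per iteration.

\subsection{All Other Gap Laws}
Assumption~\ref{as:m} might appear to be an artifact of the energy $U_t$. We now show that monotonicity is necessary.

Let $X,Y$ be positive random variables of finite variance, let $R\geq1$, and let $T$ be an integer. Take $n$ even. Half of the workers (class $1$) have gaps distributed as $\lceil TX\rceil$. The others (class $2$) have gaps distributed as $\lceil RTY\rceil$. We consider two cases.
\begin{itemize}
\item[\sf(a)] \emph{Two speeds.} The law of $X$ does not have a non-increasing density on $(0,\infty)$, $Y$ has a density, and $R$ is a sufficiently large constant depending on these laws.
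\item[\sf(b)] \emph{Identical workers.} Here $Y=X$ and $R=1$. Either $X$ is uniform on $(0,1)$, or $\E\cos(\omega X)<1$ for all $\omega>0$ and $\E\sin(\omega X)<0$ for some $\omega>0$.
\end{itemize}
From now on, $c,C>0$ denote constants that depend only on the laws and on $R$, and may change between occurrences. Let $k_\ell(s)$ be the probability \eqref{eq:age} for class $\ell$. We identify $\mathbb{C}^J$ with $\mathbb{R}^{2J}$.

\begin{lemma}\label{lem:cyc}
In either case there are constants $J,\lambda_0,c,C$ with the following property. For $T\geq C$ and $0<\lambda\leq\lambda_0$, there exist an integer $J<p\leq CT$, a primitive $p$th root of unity $z$, and $a^1,a^2\in\mathbb{C}^J$ of norm at most $C$, such that
\[
x_t\coloneqq(z^{jt})_{j=1}^J,\qquad u_t^\ell\coloneqq(a_j^\ell z^{jt})_{j=1}^J
\]
satisfy
\begin{equation}\label{eq:mf}
x_{t+1}=x_t-\frac1{2T}\sum_{\ell=1}^2\sum_{s\geq0}k_\ell(s)(u^\ell_{t-s}+\lambda x_{t-s})
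\end{equation}
for all $t\in\mathbb{Z}$, and
\begin{equation}\label{eq:margin}
\langle u_t^\ell-u_s^\ell,x_t\rangle\geq c|z^t-z^s|^2,\quad s,t\in\mathbb{Z},\ \ell=1,2.
\end{equation}
\end{lemma}
\noindent Equation \eqref{eq:mf} describes a cycle of the averaged recursion. Inequality \eqref{eq:margin} lets us realize the vectors $u_t^\ell$ as gradients of convex functions. Informally, the slow class in case {\sf(a)} makes the iterate an almost frictionless oscillator. The other class supplies energy through the lags at which its gap density increases. The next theorem shows that the cycle survives the randomness of the schedule.

\begin{theorem}\label{thm:low}
In either case there are constants $c,C$ such that the following holds. Let $T\geq C$, and let $\eta_t\equiv\eta$ with
\[
\frac C{LT}\leq\eta\leq\frac c{\mu T}.
\]
Then there are $L$-smooth, $\mu$-strongly convex losses $F_i$ in dimension $d\leq C$, with $\sigma=0$, and an initialization with $D=\|w^0-w^\star\|>0$, such that for every $N\geq1$,
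\[
\Pr\Big(\min_{0\leq t\leq N}\|w^t-w^\star\|\geq D/2\Big)\geq1-CNe^{-cn/T^2}.
\]
If $X$ and $Y$ are bounded, the same holds from a plain start, with $D/2$ replaced by $cD/T^2$.
\end{theorem}
\noindent The proofs are in Appendices~\ref{ap:cyc} and \ref{ap:low}. All local losses in the construction share one minimizer, so the failure does not come from conflicting objectives.

\subsection{The Dichotomy}
Let $X>0$ have finite variance and density $\varphi$. Give worker $i$ gaps distributed as $\lceil r_iTX\rceil$, where $r_i\in[1,R]$. Define $N_R(\kappa,T)$ as the smallest $t$ for which some constant step $\eta\leq1/L$ guarantees
\[
\Pr(\|w^t-w^\star\|\leq D/4)\geq2/3
\]
for all sufficiently large $n$, uniformly over the $r_i$, the initialization, and the losses in Assumption~\ref{as:f}, with $\sigma=0$. Call $\varphi$ \emph{fast} if $N_R(\kappa,T)={\cal O}((\kappa+T)\log(2T))$ for every fixed $R$.

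\begin{theorem}\label{thm:dich}
{\sf(i)} If $e^{\rho_0s}\varphi(s)$ is non-increasing on $(0,\infty)$ for some $\rho_0>0$, then $\varphi$ is fast.

{\sf(ii)} If $\varphi$ does not agree almost everywhere on $(0,\infty)$ with a non-increasing function, then there are $R,c,C$ such that
\[
N_R(\kappa,T)\geq c\,\kappa T\quad\text{for all }T\geq C,\ \kappa\geq CT.
\]

{\sf(iii)} Among densities of finite variance, the $L^1$ closure of the fast densities is exactly the set of non-increasing densities.
\end{theorem}
\noindent The proof is in Appendix~\ref{ap:dich}. For bounded $X$, the order $\kappa T$ in {\sf(ii)} is that of the guarantees for adversarial schedules \cite{fj,zhu}.

\section{EXAMPLES}
\noindent\textbf{Bounded delays.}
Let $\varphi_i(a)\propto T+1-a$ on $\{1,\ldots,T\}$. This schedule satisfies the delay assumption of \cite{source}. We have $\rho=1/T$, $\E\Delta_i=(T+2)/3$ and $h_i(a)=2/(T+2-a)$, so
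\[
\nu^2=\frac1{\E\Delta_i}\sum_a\varphi_i(a)h_i(a)\leq\frac{12}{T^2}.
\]
Hence \eqref{eq:compl} holds outside an event of probability at most $(t+1)e^{-3n/(T+2)}$. In contrast, uniform gaps on $\{1,\ldots,T\}$ fall under case {\sf(b)}. Thus $\rho_0=0$ cannot be allowed in Theorem~\ref{thm:dich}{\sf(i)}.

\vspace{.1cm}\noindent\textbf{Deadlines.}
Let $X_0$ be a standard exponential variable and fix $b>0$. Forcing a report at a deadline gives $X=\min\{X_0,b\}$. Then
\[
\E\sin(\omega X)=e^{-b}\sin(\omega b)+{\cal O}(1/\omega),
\]
so case {\sf(b)} applies, with constants depending on $b$. If the gap is instead drawn from $X_0$ \emph{conditioned} on $X_0\leq b$, its density is fast. The two laws have the same maximum delay and are at total variation distance $e^{-b}$. Yet they lie in different regimes as $T$ grows.

\vspace{.1cm}\noindent\textbf{Common timing models.}
Finite mixtures of exponential laws are fast. Theorem~\ref{thm:dich}{\sf(ii)} applies to shifted exponential laws, log-normal laws, and gamma or Weibull laws of shape greater than one. For the gamma law of shape two and unit scale, $\E\sin(\omega X)=2\omega/(1+\omega^2)^2$ is positive for all $\omega>0$. The single-frequency test in case {\sf(b)} therefore misses this law, while case {\sf(a)} detects it.

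\section{CONCLUSION}
For renewal workers of unequal speeds, monotonicity of the gap density determines, up to a boundary case, whether sIAG pays for staleness additively or multiplicatively. Two classes of laws remain unclassified in general. The first consists of non-increasing densities with no positive logarithmic rate of decrease. The second, for workers of equal speed, consists of non-monotone densities with a nonnegative sine transform. Our lower bound concerns constant steps and $n\gg T^2$, and for unbounded gaps it uses a prepared buffer.

\appendix
\section{Missing Proofs}
In the first three proofs we drop the index $t$. We write $w^-=w^{t-1}$, $v^+=v^{t+1}$, $\eta=\eta_{t-1}$, $q=\rho/4$ and $\delta_i=\nabla F_i(w)-\nabla F_i(y_i)$. If $e_i'$ is the noise of a fresh gradient at $w$, then
\begin{equation}\label{eq:jump}
v^+-v=\av\mathbf 1_{\{i\in{\cal A}_t\}}(\delta_i-e_i+e_i').
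\end{equation}

\subsection{Proof of Lemma \ref{lem:U}}\label{ap:U}
Since $\av(\delta_i-e_i)=\nabla F(w)-v$, equation \eqref{eq:jump} gives
\[
\E_t[v^+-v]=\av(h_i-q)(\delta_i-e_i)+q(\nabla F(w)-v).
\]
We have $\eta v=w^--w$ and $h_i\geq q$. Also, $\delta_i$ is the gradient at $w$ of the convex function $B_i(\cdot,y_i)$. Therefore
\begin{align}
\eta\langle v,\E_t[v^+-v]\rangle\leq{}&\av(h_i-q)[B_i(w^-,y_i)-B_i(w,y_i)]\nonumber\\
&+q[\Phi(w^-)-\Phi(w)]-q\eta\|v\|^2\nonumber\\
&-\eta\langle v,\av(h_i-q)e_i\rangle.\label{eq:kin}
\end{align}
If worker $i$ reports, then $B_i(w,y_i^{t+1})=0$. Otherwise $y_i^{t+1}=y_i$ and its age increases by one. By \eqref{eq:haz},
\begin{align}
&\E_t\av(h_i^{t+1}-q)B_i(w,y_i^{t+1})\nonumber\\
&\quad\leq\av[(1-\rho)h_i-q(1-h_i)]B_i(w,y_i)\nonumber\\
&\quad=\av(h_i-q)B_i(w,y_i)-(\rho-q)Q.\label{eq:pot}
\end{align}
Finally, $\eta_t\leq\eta$ implies
\[
\frac{\eta_t}2\E_t\|v^+\|^2\leq\frac\eta2\|v\|^2+\eta\langle v,\E_t[v^+-v]\rangle+\frac\eta2W.
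\]
Substitute \eqref{eq:kin}, then add \eqref{eq:pot} and $q\Phi(w)$. \qed

\subsection{Proof of Lemma \ref{lem:Z}}\label{ap:Z}
The identity $m_i(a)=1+(1-h_i(a))m_i(a+1)$ gives $\E_t\pi^{t+1}=\pi-\av e_i$. By \eqref{eq:step} and $w^-=w+\eta v$,
\begin{align*}
\frac{\|w-w^\star\|^2}{2\eta_t}\leq{}&\frac{\|w^--w^\star\|^2}{2\eta}-\langle v,w-w^\star\rangle\\
&+\frac\mu4\|w-w^\star\|^2.
\end{align*}
The last term is at most $\Phi(w)/2$. As $v-\av e_i=\av\nabla F_i(y_i)$, we obtain
\begin{align*}
\E_tZ_{t+1}\leq{}&Z_t+\eta\langle\pi,v\rangle+\tfrac12\Phi(w)\\
&-\av\langle\nabla F_i(y_i),w-w^\star\rangle.
\end{align*}
Convexity gives
\[
\langle\nabla F_i(y_i),w-w^\star\rangle\geq F_i(w)-F_i(w^\star)-B_i(w,y_i).
\]
The claim follows because $\av B_i(w,y_i)\leq Q/\rho$. \qed

\subsection{Proof of Theorem \ref{thm:up}}\label{ap:up}
Put $V_t=U_t+(\rho^2/4)Z_t$, $\theta_t=\mu\eta_t/8$ and $\Sigma=\nu^2\sigma^2/(\rho n)$. Then $\theta_t\leq\rho/8$ and $\Sigma\geq\rho\sigma^2/n$.

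Conditionally on the entire schedule, the noises $e_i^t$ of distinct workers are orthogonal. Indeed, the later of two noises is centered given the past, and simultaneous noises are conditionally independent. Thus, for weights $b_i$ determined by the schedule,
\begin{equation}\label{eq:orth}
\E\big[\|\av b_ie_i^t\|^2\,\big|\,\text{schedule}\big]\leq\frac{\sigma^2}n\av b_i^2.
\end{equation}

\noindent\underline{i) One-step bound.}
Suppose that $\av h_i\leq H$. Let $\zeta=\av(h_i-q-\rho^2m_i/4)e_i$. Its weights lie in $[0,h_i]$ by \eqref{eq:haz}. Lemmas \ref{lem:U} and \ref{lem:Z} give
\begin{align*}
\E_tV_{t+1}\leq{}&V_t-q\eta\|v\|^2-\frac\rho2Q-\frac{\rho^2}8\Phi(w)\\
&-\eta\langle v,\zeta\rangle+\frac\eta2W.
\end{align*}
The summands in \eqref{eq:jump} are conditionally independent. The Cauchy--Schwarz inequality and $\|\delta_i\|^2\leq2LB_i(w,y_i)$ yield
\begin{align*}
W&\leq\|\av h_i(\delta_i-e_i)\|^2+\tfrac1n\av h_i(\|\delta_i-e_i\|^2+\sigma^2)\\
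&\leq4L(H+\tfrac1n)Q+W',
\end{align*}
where $W'=2\|\av h_ie_i\|^2+\frac1n\av h_i(2\|e_i\|^2+\sigma^2)$. Now use
\[
-\langle v,\zeta\rangle\leq\frac q2\|v\|^2+\frac2\rho\|\zeta\|^2,\quad\|v\|^2\geq\frac12\E_t\|v^+\|^2-W.
\]
The total coefficient of $W$ is then at most $5\eta/8$. By \eqref{eq:step},
\begin{equation}\label{eq:drift}
\E_tV_{t+1}\leq V_t-S+\eta\big(2\|\zeta\|^2/\rho+5W'/8\big),
\end{equation}
where
\[
S=\frac{\rho\eta_t}{16}\E_t\|v^+\|^2+\frac\rho4Q+\frac{\rho^2}8\Phi(w).
\]
On the other hand, \eqref{eq:pot} and Young's inequality give
\begin{align*}
\E_tV_{t+1}\leq{}&\frac{\eta_t}2\E_t\|v^+\|^2+Q+q\Phi(w)\\
&+\frac{\rho^2}{4\eta_t}\|w-w^\star\|^2+\frac{\rho^2\eta_t}8\E_t\|\pi^{t+1}\|^2.
\end{align*}
After multiplication by $\theta_t$, the first four terms sum to at most $S$, by strong convexity. Adding the result to \eqref{eq:drift} gives
\begin{equation}\label{eq:contr}
(1+\theta_t)\E_tV_{t+1}\leq V_t+\Xi_t\quad\text{on }\{\av h_i^t\leq H\},
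\end{equation}
with
\[
\Xi_t=\eta\Big(\frac2\rho\|\zeta\|^2+\frac58W'\Big)+\frac{\theta_t\rho^2\eta_t}8\E_t\|\pi^{t+1}\|^2\geq0.
\]
From \eqref{eq:orth} and $h_i\leq h_i^2/\rho$, we have $\E\|\zeta\|^2\leq\rho\Sigma$, $\E W'\leq5\Sigma$ and $\E\|\pi^{t+1}\|^2\leq\sigma^2/(n\rho^2)$. Also, $\eta\leq3\eta_t/2$ by \eqref{eq:step}. Hence $\E\Xi_t\leq8\eta_t\Sigma=64\theta_t\Sigma/\mu$.

\vspace{.1cm}\noindent\underline{ii) Initial value.}
Write $v^0=\bar v+\av e_i^0$. Then $\|\bar v\|\leq LD$, since $\av\nabla F_i(w^\star)=0$. Moreover, $\eta_0L\leq1/10$. It follows that
\begin{align*}
\E\|v^0\|^2&\leq L^2D^2+\sigma^2/n,\\
\E\|w^{-1}-w^\star\|^2&\leq(1.1D)^2+\eta_0^2\sigma^2/n,\\
\E\|w^{-1}-y_i^0\|^2&\leq(2.1D)^2+\eta_0^2\sigma^2/n.
\end{align*}
Orthogonality gives $\E\langle\pi^0,w^{-1}-w^\star\rangle\geq0$. Using $h_i^0\leq1$ and smoothness, we get
\[
\E V_0\leq D^2/\eta_0+\eta_0\sigma^2/n\leq D^2/\eta_0+\Sigma/\mu.
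\]

\noindent\underline{iii) Summation.}
Let $\Pi_s=\prod_{0\leq j<s}(1+\theta_j)$. Let $\varsigma$ be the minimum of $t+1$ and the first $s\geq0$ with $\av h_i^s>H$. The event $\{s<\varsigma\}$ is known before iteration $s$, and $\Omega_t=\{\varsigma=t+1\}$. Multiply \eqref{eq:contr} at time $s$ by $\Pi_s\mathbf 1_{\{s<\varsigma\}}$ and sum. Since $\Pi_s\theta_s=\Pi_{s+1}-\Pi_s$,
\[
\E[\Pi_\varsigma V_\varsigma]\leq\E V_0+64\,\Pi_{t+1}\Sigma/\mu.
\]
As $U_s\geq0$, Young's inequality gives
\[
V_s\geq\frac{\rho^2}{16\eta_{s-1}}\|w^{s-1}-w^\star\|^2-\frac{\rho^2\eta_0}4\|\pi^s\|^2.
\]
The time $\varsigma$ depends only on the schedule, so \eqref{eq:orth} implies $\rho^2\eta_0\E\|\pi^\varsigma\|^2\leq\Sigma/\mu$. Therefore
\[
\frac{\rho^2}{16\eta_t}\E\big[\|w^t-w^\star\|^2\mathbf 1_{\Omega_t}\big]\leq\frac{D^2}{\eta_0\Pi_{t+1}}+65.25\,\frac\Sigma\mu,
\]
which proves the error bound.

The first claim about $\Omega_t$ is immediate. For the second, the variables $h_i^s\in[0,1]$ are independent over $i$, so $\E\exp(\sum_ih_i^s)\leq\exp(2n\bar h)$. Markov's inequality and a union bound over $s$ finish the proof. \qed

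\subsection{Proof of Lemma \ref{lem:cyc}}\label{ap:cyc}
Define
\[
\hat k_\ell(\omega)=\sum_{s\geq0}k_\ell(s)e^{-\ii\omega s/T},\quad\chi_X(\omega)=\frac{1-\E e^{-\ii\omega X}}{\E X},
\]
and define $\chi_Y$ likewise. For a class with gap $\Delta$, summing \eqref{eq:age} gives
\[
\hat k_\ell(\omega)=\frac{1-\E e^{-\ii\omega\Delta/T}}{(1-e^{-\ii\omega/T})\,\E\Delta}.
\]
As $T\to\infty$, uniformly on compact subsets of $(0,\infty)$,
\begin{equation}\label{eq:lim}
\hat k_1(\omega)\to\frac{\chi_X(\omega)}{\ii\omega},\qquad\hat k_2(\omega)\to\frac{\chi_Y(R\omega)}{\ii R\omega}.
\end{equation}
For $z=e^{\ii\omega/T}$, equation \eqref{eq:mf} is equivalent to
\begin{equation}\label{eq:four}
2T(z^j-1)+\sum_{\ell=1}^2\hat k_\ell(j\omega)(a_j^\ell+\lambda)=0,\quad1\leq j\leq J.
\end{equation}
The left side of \eqref{eq:margin} equals $P_{a^\ell}((t-s)/T)$, where
\[
P_a(s)\coloneqq\re\sum_{j=1}^Ja_j(1-e^{-\ii j\omega s}).
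\]
Every real trigonometric polynomial in $\omega s$ of degree at most $J$ that vanishes at $0$ is $P_a$ for a unique $a$.

\vspace{.1cm}\noindent\underline{i) Case {\sf(a)}: the first class.}
There are nonnegative $\psi_-,\psi_+\in C_c^\infty(0,\infty)$ with
\begin{equation}\label{eq:signs}
\E\psi_-'(X)<0<\E\psi_+'(X).
\end{equation}
If $\psi_-$ did not exist, the law of $X$ would have a nonpositive distributional derivative on $(0,\infty)$. It would then have a non-increasing density. If $\psi_+$ did not exist, it would have a non-decreasing density on $(0,\infty)$, which is impossible for a probability law.

Extend $\psi_\pm$ periodically, with an integer period $M$ beyond their supports. This changes the expectations by at most $\|\psi_\pm'\|_\infty\Pr(X>M)$, so \eqref{eq:signs} persists for large $M$. Fix such an $M$, and put $\omega=2\pi/M$ and $p=MT$.

The functions $\psi_\pm(s)/(1-\cos\omega s)$ are smooth, periodic and nonnegative. Approximate them in $C^1$ by their Fej\'er means plus a small positive constant. Multiplying back by $1-\cos\omega s$ gives trigonometric polynomials $P_\pm$ with
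\begin{gather*}
P_\pm(0)=P_\pm'(0)=0,\qquad P_\pm(s)\geq c(1-\cos\omega s),\\
\E P_-'(X)<0<\E P_+'(X).
\end{gather*}
Let $J$ bound their degrees. For $\theta\in[0,1]$ and a constant $\alpha>0$ chosen below, define $a(\theta)$ by
\[
P_{a(\theta)}=\alpha\big((1-\theta)P_-+\theta P_+\big).
\]
Then $a^1=a(\theta)$ satisfies \eqref{eq:margin}, uniformly in $\theta$.

\vspace{.1cm}\noindent\underline{ii) Case {\sf(a)}: the second class.}
Let $b^0=(2j^2\omega^2)_{j\leq J}$, so that $P_{b^0}(s)\geq2\omega^2(1-\cos\omega s)$. Consider the real subspace $\{b:P_b'(0)=0\}$, which contains $b^0$. On it, $b\mapsto P_b(s)/(1-\cos\omega s)$ is a linear map into the continuous periodic functions. The subspace is finite-dimensional, so there is $\epsilon>0$ such that
\begin{equation}\label{eq:open}
\begin{gathered}
P_b'(0)=0\ \text{ and }\ \|b-b^0\|\leq\epsilon\\
\Longrightarrow\quad P_b(s)\geq\omega^2(1-\cos\omega s)\ \text{ for all }s.
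\end{gathered}
\end{equation}
Set $b_j^\infty(\theta)=2j^2\omega^2-\chi_X(j\omega)a_j(\theta)$. Fix $\alpha$ so small that $\|b^\infty(\theta)-b^0\|\leq\epsilon/2$ for all $\theta$. Since $P_{a(\theta)}'(0)=0$, differentiation gives
\begin{equation}\label{eq:bal}
P_{b^\infty(\theta)}'(0)=\frac{\E P_{a(\theta)}'(X)}{\E X}.
\end{equation}
This is negative at $\theta=0$ and positive at $\theta=1$.

For large $T$, we have $\hat k_2(j\omega)\neq0$ for $j\leq J$, by \eqref{eq:lim}. We can thus solve \eqref{eq:four} for $a^2$, with $a^1=a(\theta)$. Write the solution as $a^2=R\,\E[Y]\,b(\theta)$. As $T\to\infty$ and $\lambda\to0$,
\[
b_j(\theta)\to\frac{b_j^\infty(\theta)}{1-\E e^{-\ii Rj\omega Y}},\quad\text{uniformly in }\theta.
\]
By the Riemann--Lebesgue lemma, the denominator tends to $1$ as $R\to\infty$.

Fix any sufficiently large $R$. For all large $T$ and small $\lambda$, we then have $\|b(\theta)-b^0\|\leq\epsilon$ on $[0,1]$, and $P_{b(\theta)}'(0)$ has the same endpoint signs as \eqref{eq:bal}. By continuity, $P_{b(\theta)}'(0)=0$ for some $\theta$. For this $\theta$, \eqref{eq:open} gives \eqref{eq:margin} for class $2$. All bounds are independent of $T$ and $\lambda$.

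\vspace{.1cm}\noindent\underline{iii) Case {\sf(b)}.}
Take $J=1$. Equation \eqref{eq:four} holds for $a^1=a^2=a\coloneqq A_T(\omega)-\lambda$, where
\[
A_T(\omega)\coloneqq-\frac{T(e^{\ii\omega/T}-1)}{\hat k_1(\omega)}\ \longrightarrow\ \frac{\omega^2}{\chi_X(\omega)}.
\]
Here $\re\chi_X>0$ on $(0,\infty)$, and $\im\chi_X(\omega)=\E\sin(\omega X)/\E X$ is positive for small $\omega>0$. If $\im\chi_X$ is negative somewhere, then for large $T$, $\im A_T$ has a zero $\omega_T$ in a fixed compact interval $I\subset(0,\infty)$. If $X$ is uniform, the formula for $\hat k_1$ shows that $\omega_T=2\pi$ is such a zero.

The mean age satisfies
\begin{equation}\label{eq:meanage}
\sum_ssk_\ell(s)=\frac{\E[\Delta(\Delta-1)]}{2\E\Delta}\leq CT,
\end{equation}
so $|\hat k_1'|\leq C$. On a fixed neighborhood of $I$, the functions $A_T$ are therefore uniformly bounded and uniformly Lipschitz, with $\re A_T\geq c$.

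Let $M$ be a large integer constant. Dirichlet's approximation theorem gives coprime $p',p$ with $1\leq p\leq MT$ and
\[
\Big|\frac{\omega_T}{2\pi T}-\frac{p'}p\Big|\leq\frac1{pMT}.
\]
Take $\omega=2\pi Tp'/p$. Then $|\omega-\omega_T|\leq2\pi/(pM)$, so $|\im a|\leq C/(pM)$. Also $0<\omega/T<2\pi$, which forces $p\geq2$. For small $\lambda$, we have $\re a\geq c/2$.

Let $d_{st}=|z^t-z^s|$. If $d_{st}\neq0$, then $d_{st}\geq4/p$, and
\[
\re\big[a(1-z^{s-t})\big]\geq\frac{\re a}2d_{st}^2-|\im a|d_{st}\geq\Big(\frac c4-\frac C{4M}\Big)d_{st}^2.
\]
The constants here do not depend on $M$. A large $M$ gives \eqref{eq:margin}. \qed

\subsection{Proof of Theorem \ref{thm:low}}\label{ap:low}
It suffices to treat $\eta=1/T$, using losses that are $C$-smooth and $\lambda$-strongly convex for a constant $\lambda>0$. For any other $\eta$ in the stated range, multiply the losses by $1/(\eta T)$. This preserves the iterates and gives the required smoothness and strong convexity.

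The bound \eqref{eq:meanage} holds in both cases. Fix $\lambda\leq\min\{\lambda_0,1\}$ so small that $\lambda\E[t-\tau_i(t)]/T\leq1/8$ for all $i$. Take the cycle from Lemma~\ref{lem:cyc}. Let $\ell(i)$ be the class of worker $i$, and put $G_t^\ell=u_t^\ell+\lambda x_t$.

\vspace{.1cm}\noindent\underline{i) The losses.}
For a maximum ${\cal M}$ of finitely many affine functions, consider the Moreau envelope
\[
{\cal M}_\Lambda(x)=\min_y\Big\{{\cal M}(y)+\frac\Lambda2\|x-y\|^2\Big\}.
\]
It is convex and $\Lambda$-smooth, and has the same minimizers as ${\cal M}$. Moreover, $\nabla{\cal M}_\Lambda(x)=u$ whenever a piece of slope $u$ attains the maximum at $x-u/\Lambda$. Set
\[
{\cal M}^\ell(x)=\max_s\langle u_s^\ell,x\rangle,\qquad F_i={\cal M}_\Lambda^{\ell(i)}+\frac\lambda2\|\cdot\|^2.
\]
As $p>J$, the vectors $u_s^\ell$ sum to zero over a period. Thus ${\cal M}^\ell\geq0$, and every $F_i$ is minimized at $w^\star=0$.

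Let $d_{st}=|z^t-z^s|$. The vectors $u_s^\ell$ of one class have equal norms, and $\|u_t^\ell-u_s^\ell\|\leq Cd_{st}$. For $\|x-x_t\|\leq r$, \eqref{eq:margin} gives
\[
\langle u_t^\ell-u_s^\ell,x-u_t^\ell/\Lambda\rangle\geq cd_{st}^2-Crd_{st}-\frac{C^2d_{st}^2}{2\Lambda}.
\]
Every nonzero $d_{st}$ is at least $4/p$. The right side is therefore nonnegative for a large constant $\Lambda$ and $r=c_1/T\leq1/2$, with a small constant $c_1$. Hence
\begin{equation}\label{eq:local}
\nabla F_i(x)=G_t^{\ell(i)}+\lambda(x-x_t)\quad\text{if }\|x-x_t\|\leq r.
\end{equation}

\noindent\underline{ii) Staying near the cycle.}
Start from $w^0=x_0$ and $y_i^0=x_{\tau_i(-1)}$, so that $D=\sqrt J$. Let $\delta_t=w^t-x_t$ for $t\geq0$, and $\delta_t=0$ for $t<0$. As long as $\|\delta_s\|\leq r$ for all $s\leq t$, equations \eqref{eq:mf} and \eqref{eq:local} give
\begin{equation}\label{eq:dev}
\delta_{t+1}=\delta_t-\frac1T\big(\lambda\av\delta_{\tau_i(t)}+\zeta_t\big),
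\end{equation}
where $\zeta_t=\av\big(G^{\ell(i)}_{\tau_i(t)}-\E G^{\ell(i)}_{\tau_i(t)}\big)$.

The vector $\zeta_t$ depends only on the schedule. It is an average of independent, centered, bounded vectors in a fixed dimension. By Hoeffding's inequality, with probability at least $1-CNe^{-cn/T^2}$, we have for all $0\leq t<N$
\begin{equation}\label{eq:good}
\|\zeta_t\|\leq\frac{\lambda r}2,\qquad\av\min\Big\{\frac{\lambda(t-\tau_i(t))}T,1\Big\}\leq\frac14.
\end{equation}

On this event, suppose that $\|\delta_s\|\leq r$ for all $s\leq t$. By \eqref{eq:dev}, every earlier increment has norm at most $2\lambda r/T$. Thus
\[
\|\delta_t-\delta_{\tau_i(t)}\|\leq2r\min\{\lambda(t-\tau_i(t))/T,1\},
\]
and these distances average to at most $r/2$. Consequently,
\[
\|\delta_{t+1}\|\leq\Big(1-\frac\lambda T\Big)r+\frac\lambda T\Big(\frac r2+\frac r2\Big)=r.
\]
By induction, $\|w^t\|\geq\sqrt J-r\geq D/2$ for all $t\leq N$.

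\vspace{.1cm}\noindent\underline{iii) The plain start.}
Suppose that all gaps are at most $t_0=KT$, for an integer constant $K$. Choose $\lambda$ above so that also $\lambda\leq1/(8K)$. Shift time so that the run begins at $-t_0$. Under a plain start, the entry of worker $i$ at time $t$ is evaluated at the iterate with index
\[
\tilde\tau_i(t)=\max\{\tau_i(t),-t_0\}.
\]
This equals $\tau_i(t)$ for $t\geq0$.

We add a real coordinate $\gamma$, which acts as a clock and steers the iterate onto the cycle. Let $\beta_t=\max\{-t,0\}/T\leq K$. Let $\Gamma=C_1T^2$, where $C_1$ is a large constant with $\lambda\Gamma\geq8K$. Define a reference path for $t\geq-t_0$ by $\bar x_0=x_0$, $\bar\gamma_{-t_0}=\Gamma$ and
\begin{align*}
\bar x_{t+1}&=\bar x_t-\tfrac1T\E\av G^{\ell(i)}_{\tilde\tau_i(t)},\\
\bar\gamma_{t+1}&=\bar\gamma_t-\tfrac1T\E\av\big(\beta_{\tilde\tau_i(t)}+\lambda\bar\gamma_{\tilde\tau_i(t)}\big).
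\end{align*}
The first recursion is solved backwards for $t<0$. Then $\|\bar x_t\|\leq C$, and $\bar x_t=x_t$ for $t\geq0$.

We claim that $|\bar\gamma_t|\leq\Gamma$. If this holds up to time $t$, all earlier increments are at most $2\lambda\Gamma/T$ in absolute value. Hence $|\bar\gamma_t-\bar\gamma_{\tilde\tau_i(t)}|\leq\Gamma/4$, and
\begin{equation}\label{eq:clock}
\big|\bar\gamma_{t+1}-(1-\lambda/T)\bar\gamma_t\big|\leq3\lambda\Gamma/(8T).
\end{equation}
This closes the induction. The increment bound also gives $\bar\gamma_t\geq3\Gamma/4$ for $t\leq0$. With $r'=\lambda\Gamma/(16T)$, \eqref{eq:clock} now implies
\[
\bar\gamma_t-\bar\gamma_{t+1}\geq6r'\ \ (t<0),\qquad\bar\gamma_t\leq\bar\gamma_0\ \ (t\geq0).
\]

For $s\geq-t_0$, put $\tilde u_s^\ell=G_s^\ell-\lambda\bar x_s$ and
\[
\Psi_s(\gamma)=\frac1T\sum_{j=s}^{-1}\Big(\gamma-\frac{\bar\gamma_j+\bar\gamma_{j+1}}2\Big).
\]
The function $\Psi_s$ has slope $\beta_s$. For $s\geq0$, we have $\Psi_s=0$ and $\tilde u_s^\ell=u_s^\ell$. Define $F_i$ as before, now from
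\[
{\cal M}^\ell(x,\gamma)=\max_{s\geq-t_0}\{\langle\tilde u_s^\ell,x\rangle+\Psi_s(\gamma)\}.
\]
This maximum is nonnegative and vanishes at the origin, so again $w^\star=0$.

Suppose that $|\gamma-\bar\gamma_t|\leq2r'$. The $j$th summand in $\Psi$ is at least $r'$ if $j\geq t$, and at most $-r'$ if $j<t$. Hence
\[
\Psi_t(\gamma)-\Psi_s(\gamma)\geq r'/T=\lambda C_1/16
\]
whenever $s\neq t$ and $\min\{s,t\}<0$. For large $C_1$, this exceeds $|\langle\tilde u_t^\ell-\tilde u_s^\ell,x-\tilde u_t^\ell/\Lambda\rangle|$ for all $\|x-\bar x_t\|\leq r$, and we also have $\beta_t/\Lambda\leq r'$. Pairs with $s,t\geq0$ were handled in step i). It follows that
\[
\nabla F_i(x,\gamma)=\big(G_t^{\ell(i)}+\lambda(x-\bar x_t),\ \beta_t+\lambda\gamma\big)
\]
whenever $\|x-\bar x_t\|\leq r$ and $|\gamma-\bar\gamma_t|\leq r'$.

Start at $(\bar x_{-t_0},\Gamma)$. The deviations of both components from the reference path obey recursions of the form \eqref{eq:dev}. For the clock, $\zeta_t$ is the centered average of the independent terms $\beta_{\tilde\tau_i(t)}+\lambda\bar\gamma_{\tilde\tau_i(t)}$, which are bounded by $2\lambda\Gamma$. Its tolerance in \eqref{eq:good} is $\lambda r'/2$. The ratio of tolerance to bound is $\lambda/(64T)$, so Hoeffding's inequality gives the same probability estimate.

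The induction of step ii) now applies to both components at once, with radii $r$ and $r'$. The iterate has norm at least $1/2$ throughout the first $N$ iterations, while $D\leq CT^2$. \qed

\subsection{Proof of Theorem \ref{thm:dich}}\label{ap:dich}
\noindent{\sf(i)} The probability $\varphi_i(a)$ is the integral of $\varphi$ over the $a$th interval of length $1/(r_iT)$. Hence Assumption~\ref{as:m} holds with $\rho=1-e^{-\rho_0/(RT)}\geq c/T$. Also, $\rho\leq\bar h\leq1/(T\E X)$.

Take $H=3/(T\E X)$ and $\eta=\min\{\rho/(20LH),\rho/\mu\}$. Then $\eta\leq1/L$, condition \eqref{eq:step} holds for $n\geq1/H$, and $1/(\mu\eta)={\cal O}(\kappa+T)$. By Theorem~\ref{thm:up} and Markov's inequality, some $t={\cal O}((\kappa+T)\log(2T))$ satisfies
\[
\Pr(\|w^t-w^\star\|>D/4)\leq\tfrac16+(t+1)e^{-n\rho}.
\]
This is at most $1/3$ for large $n$.

\vspace{.1cm}\noindent{\sf(ii)} Apply Theorem~\ref{thm:low} in case {\sf(a)} with $Y=X$. If $\kappa\geq T/c$, it covers every $\eta\in[C/(LT),1/L]$. Letting $n\to\infty$ through even values shows that no such step meets the definition of $N_R$, for any $t$.

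If $\eta<C/(LT)$, take $F_i(w)=\mu w^2/2$ on $\mathbb{R}$, with a plain start at $w^0=D$. While all iterates lie in $[0,D]$, each step decreases $w$ by an amount in $[0,\eta\mu D]$. Thus $w^t\geq D/2$ for all $t\leq1/(2\eta\mu)$, and $1/(2\eta\mu)\geq\kappa T/(2C)$.

\vspace{.1cm}\noindent{\sf(iii)} By {\sf(ii)}, every fast density is non-increasing, and this property is preserved under $L^1$ limits. Conversely, let $\varphi$ be non-increasing. The densities proportional to $e^{-\rho_0s}\varphi(s)$ are fast by {\sf(i)}, and they converge to $\varphi$ in $L^1$ as $\rho_0\downarrow0$. \qed

\end{document}
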